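\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newcommand{\StackVC}{\textsc{StackVC}}

\begin{document}

\title{Stackelberg Vertex Cover on a Path\\ via Marginal Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stackelberg Vertex Cover on a Path via Marginal Values}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
In Stackelberg Vertex Cover, a \emph{leader} prices some vertices of a graph whose other vertices have fixed weights. A single \emph{follower} then buys a cheapest vertex cover, breaking ties in the leader's favor, and the leader wants to earn as much as possible from her vertices. Eickhoff, Kauther, and Peis proved that on a path this problem can be solved in strongly linear time and storage. Scheder and Tantow gave a second proof, based on linear programming duality and polymatroids. We give a short elementary proof of the same theorem. Once the set of sold vertices is chosen, each of them can be priced optimally at the smaller of two marginal values. A telescoping sum shows that no prices selling this set earn more, and one exchange step shows that the follower accepts. A textbook dynamic program then finds the best set to sell.
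\end{abstract}

\section{Introduction}
\label{sec:intro}

Stackelberg games~\cite{Stackelberg} model markets in which one party, the \emph{leader}, commits to a decision while knowing how a \emph{follower} will respond. In the network pricing games that go back to Labb\'e et al.~\cite{LMS}, the leader sets prices on some edges or vertices of a graph. The follower buys a cheapest solution to a combinatorial problem and pays the leader for those of her items that he uses. The prices interact: raising one of them may make another item more attractive, or less so.

In \textsc{Stackelberg Vertex Cover} (\StackVC), the follower buys a vertex cover. Briest et al.~\cite{BHK} solved this problem in polynomial time on bipartite graphs in which all of the leader's vertices lie on one side. Without that restriction it is \textsf{NP}-hard on bipartite graphs, as shown by Jungnitsch et al.~\cite{JPS}. Eickhoff, Kauther, and Peis~\cite{EKP} settled the case of paths, with the leader's vertices placed arbitrarily. As in their work, there is one follower, and he breaks ties in the leader's favor.

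\begin{theorem}[Eickhoff, Kauther, and Peis~\cite{EKP}]
\label{thm:main}
On paths, \StackVC{} has an algorithm with strongly linear running time and storage.
\end{theorem}

Our contribution is a simpler proof of this theorem. We give an explicit formula, Equation~\eqref{eq:price}, for optimal prices that sell a prescribed set of vertices, and we verify it directly from the definition of the game. The proof uses no outside results.

\paragraph{Related work.}
Pricing games have been studied for many follower problems, among them shortest paths~\cite{LMS}, spanning trees~\cite{Cardinal}, and maximum closures~\cite{JPS}. For \StackVC, Ba\"iou and Barahona~\cite{BB} sped up the algorithm of~\cite{BHK}. We know of two earlier proofs of Theorem~\ref{thm:main}.

The original proof~\cite{EKP} describes cheapest covers by alternating sums. From these it derives two bounds for each price, which depend on the preceding prices. It then distinguishes whether consecutive priceable vertices lie on the same side of the bipartition, compares up to three options per vertex against benchmark prices, and recomputes the bounds to obtain the actual prices.

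The closest work to ours is by Scheder and Tantow~\cite{ST}. They obtain strongly linear time on a larger class, namely rooted trees in which the least common ancestor of any two priceable vertices is priceable. Their Split-Join Lemma distributes the price of a cut vertex among subinstances. It is proved by strong LP duality and the integrality of the bipartite vertex cover LP, and is then transferred to a version of \StackVC{} with commitments. The subinstances are priced by a separate algorithm, which rests on a further duality argument and on the polymatroid greedy algorithm. In our proof, two short arguments (Lemmas~\ref{lem:upper} and~\ref{lem:lower}) replace all of these steps. We never split a price, and we use neither linear programming nor the bipartition.

Several ideas are taken from earlier work. Choosing the sold set first and its prices second is a standard approach, used in both~\cite{EKP} and~\cite{ST}. Cutting the graph at its priceable vertices and running a dynamic program over the decisions to sell them appears in~\cite{ST}. Charging marginal values along an order, so that sums telescope, is familiar from Edmonds' greedy algorithm~\cite{Edmonds} and from Shapley's work on convex games~\cite{Shapley}. Those results need a submodular or supermodular function. The follower's cost function is in general neither, which is why our formula takes a minimum of two marginal values.

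\section{The Model}
\label{sec:model}

An instance consists of a graph whose vertices are partitioned into a set $F$ of \emph{fixed-price} vertices and a set $P=\{p_1,\dots,p_k\}$ of \emph{priceable} vertices, together with weights $\omega\colon F\to\mathbb{R}_{\ge0}$. The leader chooses prices $\pi\in\mathbb{R}_{\ge0}^k$, and $\pi_i$ becomes the weight of $p_i$. The follower chooses a vertex cover of minimum weight. The leader's \emph{revenue} is the total price of the priceable vertices in this cover, and among tied covers the follower takes one of largest revenue. \StackVC{} asks for prices of maximum revenue.

If two priceable vertices are adjacent, the follower must buy one of them at any price, so the revenue is unbounded. One scan detects this case. From now on we assume that $P$ is an independent set.

A \emph{selection} is a vector $x\in\{0,1\}^k$. We call the index $i$ \emph{sold} if $x_i=1$, and we always put $x_0=x_{k+1}=0$. Let
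\[
 f(x)=\min\bigl\{\omega(C) \bigm| C\subseteq F \text{ and } C\cup\{p_i \mid x_i=1\}\text{ is a vertex cover}\bigr\}.
\]
The choice $C=F$ is always feasible, so $0\le f(x)\le\omega(F)$. The cheapest cover whose priceable vertices are given by $x$ has weight $f(x)+\pi\cdot x$. We call this the \emph{cost} of $x$, and we call a selection of minimum cost a \emph{best response} to $\pi$. Thus the revenue of $\pi$ is the maximum of $\pi\cdot x$ over all best responses $x$.

\paragraph{\StackVC{} on a path.}
In what follows, the graph is a path with $n$ vertices, on which $p_1,\dots,p_k$ appear from left to right. Removing them leaves subpaths $B_0,\dots,B_k$, which we call \emph{blocks}. The vertex $p_i$ lies between $B_{i-1}$ and $B_i$, and the outer blocks $B_0$ and $B_k$ may be empty. \emph{Strongly linear} means that the algorithm takes $O(n)$ steps and stores $O(n)$ numbers, where an addition, subtraction, or comparison is one step, and that for rational input all numbers have polynomial encoding length.

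\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.2cm,
  fixedv/.style={draw,circle,minimum size=6mm,inner sep=0pt},
  pricev/.style={draw,rectangle,minimum size=6mm,inner sep=0pt,fill=black!12}]
\node[fixedv] (v1) at (1,0) {$1$};
\node[fixedv] (v2) at (2,0) {$5$};
\node[pricev] (v3) at (3,0) {$p_1$};
\node[fixedv] (v4) at (4,0) {$9$};
\node[fixedv] (v5) at (5,0) {$8$};
\node[pricev] (v6) at (6,0) {$p_2$};
\node[fixedv] (v7) at (7,0) {$3$};
\node[fixedv] (v8) at (8,0) {$2$};
\node[fixedv] (v9) at (9,0) {$6$};
\draw (v1)--(v2)--(v3)--(v4)--(v5)--(v6)--(v7)--(v8)--(v9);
\end{tikzpicture}
\caption{The example instance of~\cite{EKP}. Fixed-price vertices are labeled by their weights.}
\label{fig:example}
\end{figure}

\begin{example}
\label{ex:running}
The path in Figure~\ref{fig:example} has three blocks. Here $f(0,0)=27$, $f(1,0)=14$, $f(0,1)=16$, and $f(1,1)=11$. So $p_1$ saves the follower $13$ if he does not have $p_2$, but only $5$ if he does.
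\end{example}

\section{Sketch of the Algorithm}
\label{sec:sketch}

The algorithm has three steps.
\begin{enumerate}
\item For each $i$, tabulate how much $p_i$ saves the follower. This amount depends only on $x_{i-1}$ and $x_{i+1}$ (Section~\ref{sec:structure}).
\item Find a selection $x$ that maximizes $R(x)$, the most that the leader can earn by selling $x$. The function $R$ is an explicit sum of table entries (Section~\ref{sec:prices}).
\item Output the terms of this sum as the prices of the sold vertices, and a prohibitive price for all other priceable vertices.
\end{enumerate}
The first two steps use the same textbook dynamic program, which we include for completeness.

\begin{lemma}[Dynamic program]
\label{lem:dp}
Given tables $g_1,\dots,g_\ell\colon\{0,1\}^3\to\mathbb{R}\cup\{\infty\}$, the minimum of $\sum_{i=1}^{\ell} g_i(z_{i-1},z_i,z_{i+1})$ over $z\in\{0,1\}^\ell$, where $z_0=z_{\ell+1}=0$, can be found together with a minimizer in $O(\ell+1)$ time and storage.
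\end{lemma}

\begin{proof}
Put $D_0(0,b)=0$ and $D_0(1,b)=\infty$ for $b\in\{0,1\}$. For $i=1,\dots,\ell$ and $a,b\in\{0,1\}$, compute
\[
 D_i(a,b)=\min_{d\in\{0,1\}}\bigl(D_{i-1}(d,a)+g_i(d,a,b)\bigr).
\]
By induction, $D_i(a,b)$ is the least sum of the first $i$ terms subject to $z_0=0$ and $(z_i,z_{i+1})=(a,b)$. The optimum is $\min_a D_\ell(a,0)$, and backtracking gives a minimizer. \qed
\end{proof}

\section{Structure of the Follower's Cost}
\label{sec:structure}

Once the selection is fixed, the follower can cover each block on its own. This has the following consequence.

\begin{lemma}[Marginal values]
\label{lem:marginal}
In $O(n)$ time and storage one can compute numbers $m_i(a,b)\ge0$, for $1\le i\le k$ and $a,b\in\{0,1\}$, with the following property. In any selection $x$ with $x_i=1$, switching $x_i$ to $0$ increases $f$ by exactly $m_i(x_{i-1},x_{i+1})$.
\end{lemma}

\begin{proof}
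Let $c_j(a,b)$ be the minimum weight of a vertex cover of $B_j$ that contains the right neighbor of $p_j$ if $a=0$, and the left neighbor of $p_{j+1}$ if $b=0$. At the ends of the path, requirements that mention a nonexistent vertex are omitted. Every edge lies inside a block or joins a block to a priceable vertex, so
\[
 f(x)=\sum_{j=0}^{k}c_j(x_j,x_{j+1}).
\]
Only two terms involve $x_i$. Hence the stated property holds for
\[
 m_i(a,b)=\bigl(c_{i-1}(a,0)-c_{i-1}(a,1)\bigr)+\bigl(c_i(0,b)-c_i(1,b)\bigr).
\]
Both differences are nonnegative, since an added requirement cannot lower a minimum.

To compute $c_j(a,b)$ for $B_j=(u_1,\dots,u_\ell)$, apply Lemma~\ref{lem:dp} with $z_h$ indicating whether $u_h$ is in the cover. The $h$-th term is $\infty$ if $z_h=0$ although $u_h$ is required, or if $h>1$ and $z_{h-1}=z_h=0$. Otherwise it is $\omega(u_h)z_h$. Four runs per block take $O(n)$ time and storage in total. \qed
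\end{proof}

\section{Prices for a Fixed Selection}
\label{sec:prices}

Suppose that the leader wants to sell the selection $x$. She cannot charge more than $m_i(x_{i-1},x_{i+1})$ for a sold vertex $p_i$, or the follower would drop it. Even these prices can be too high, because he may drop several vertices together. On the path $(p_1,u,p_2)$ with $\omega(u)=1$ and $x=(1,1)$, both marginal values are $1$, but he will not pay $2$ for the pair. It turns out to be enough that each price also allows for the previous priceable vertex being dropped.

\begin{definition}[Marginal prices]
\label{def:prices}
For a selection $x$ and $1\le i\le k$, let
\begin{equation}
\label{eq:price}
 q_i(x)=\min\bigl\{\,m_i(x_{i-1},x_{i+1}),\ m_i(0,x_{i+1})\,\bigr\},
\end{equation}
and let $R(x)=\sum_{i=1}^k x_i\,q_i(x)$. Define prices $\pi^x\in\mathbb{R}^k_{\ge0}$ by $\pi^x_i=q_i(x)$ if $x_i=1$, and $\pi^x_i=\omega(F)+1$ if $x_i=0$.
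\end{definition}

We first show that no prices earn more than $R(x)$ by selling $x$, and then that $\pi^x$ attains this amount.

\begin{lemma}[Upper bound]
\label{lem:upper}
If $x$ is a best response to $\pi$, then $\pi\cdot x\le R(x)$.
\end{lemma}

\begin{proof}
Call a sold index $i$ a \emph{start} if $q_i(x)=m_i(x_{i-1},x_{i+1})$. For any other sold index $i$ we have $q_i(x)=m_i(0,x_{i+1})$, and $i-1$ is sold because the two terms in~\eqref{eq:price} differ. So the sold indices can be partitioned into intervals, each of which begins with a start and contains no other start.

Let $\{s,\dots,t\}$ be one of these intervals. Beginning with $x$, switch the entries $s,\dots,t$ to $0$ in this order. When entry $i$ is switched, entry $i+1$ is still $x_{i+1}$, while entry $i-1$ is $x_{i-1}$ if $i=s$ and is $0$ if $i>s$. In both cases $f$ increases by exactly $q_i(x)$, by Lemma~\ref{lem:marginal}. Altogether the cost changes by $\sum_{i=s}^t (q_i(x)-\pi_i)$, and this is nonnegative because $x$ is a best response. Adding these inequalities over all intervals gives $R(x)-\pi\cdot x\ge0$. \qed
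\end{proof}

\begin{lemma}[Attaining the bound]
\label{lem:lower}
Every selection $x$ is a best response to $\pi^x$.
\end{lemma}

\begin{proof}
Let $y$ be a best response to $\pi^x$ with as many ones as possible. The all-zero selection costs at most $\omega(F)$, so $y$ contains no vertex of price $\omega(F)+1$. Hence $y\le x$ componentwise.

Suppose that $y\ne x$, and let $i$ be the largest index at which they differ. Then $y_i=0$, $x_i=1$, $y_{i+1}=x_{i+1}$, and $y_{i-1}\in\{x_{i-1},0\}$. By Lemma~\ref{lem:marginal} and~\eqref{eq:price}, switching $y_i$ to $1$ changes the cost by
\[
 q_i(x)-m_i(y_{i-1},x_{i+1})\le0 .
\]
This gives a best response with more ones than $y$, a contradiction. \qed
\end{proof}

In Example~\ref{ex:running} we have $m_1(0,0)=13$, $m_1(0,1)=5$, $m_2(0,0)=11$, and $m_2(1,0)=3$. Hence $R(1,0)=13$, $R(0,1)=11$, and $R(1,1)=5+\min\{3,11\}=8$. The leader does best by selling only $p_1$, at price $13$.

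\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Let $x^*$ be a selection that maximizes $R$. By Lemma~\ref{lem:upper}, no prices have revenue greater than $R(x^*)$. By Lemma~\ref{lem:lower} and the tie-breaking rule, the prices $\pi^{x^*}$ have revenue at least $\pi^{x^*}\!\cdot x^*=R(x^*)$. They are therefore optimal.

\paragraph{Time complexity.}
Lemma~\ref{lem:marginal} provides the tables $m_i$. The term $x_i\,q_i(x)$ of $R(x)$ depends only on $(x_{i-1},x_i,x_{i+1})$, so Lemma~\ref{lem:dp}, applied to $-R$, finds $x^*$. The prices $\pi^{x^*}$ are then read off from Definition~\ref{def:prices}. Each of these steps takes $O(n)$ time and storage and only adds, subtracts, and compares numbers. Apart from $\omega(F)+1$, every finite value computed is a signed sum of $O(n)$ input weights, so encoding lengths stay polynomial. \qed

\section{Conclusion and Outlook}

On a path without adjacent priceable vertices, the optimal revenue equals
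\[
 \max_{x\in\{0,1\}^k}\ \sum_{i=1}^k x_i\min\bigl\{m_i(x_{i-1},x_{i+1}),\,m_i(0,x_{i+1})\bigr\},
\]
and the linear-time algorithm evaluates this expression. The path structure enters only through Lemma~\ref{lem:marginal}, that is, through the fact that each marginal value depends on just the two neighboring decisions. This fails on general trees, where one component of fixed-price vertices can touch many priceable vertices. There the problem is weakly \textsf{NP}-hard, a result of Eickhoff, Kauther, and Peis reported in~\cite{ST}. It would be interesting to know which other pricing games admit optimal prices with a similarly local description.

\end{document}
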